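# A short proof of the delayed-acceptance bounds for surrogate posteriors in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate models reduce the cost of Bayesian inverse problems, and the second-stage acceptance rate of a delayed-acceptance sampler can be used to check their accuracy. Jimenez-Beltran, Teckentrup, Vergari and Zygalakis support this diagnostic with a theorem that bounds the expected rejection probability by the surrogate error, for both the mean and the marginal approximate posterior. We prove the two bounds together, by three elementary inequalities. The proof gives slightly more than the original statement: the uniform moment assumption on the surrogate is dropped, the error enters only through its first moment, and one explicit constant serves for every surrogate.

## 1 Introduction

In Bayesian inverse problems for differential equations, each evaluation of the likelihood requires a numerical solve, and sampling the posterior requires many evaluations. A common remedy is to replace the solver by a cheap and possibly random surrogate, such as a Gaussian process or a neural network. One then needs to know how much this changes the posterior.

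Two lines of work bear on this question. The first bounds a distance between posteriors by the error in the model. Examples include the Kullback–Leibler estimates of [8], the Hellinger estimates for random surrogates of [7, 11], their posterior-weighted versions in [5], and the total variation estimates of [10]. The second studies how often a proposal from an approximate distribution is rejected by a Metropolis–Hastings correction. This has been done for multilevel samplers [3] and for independence samplers [4, 9].

The work of [6] combines the two. It uses delayed acceptance [2] to validate a surrogate, and its main theorem [6, Theorem 1] bounds the expected rejection probability by a posterior-weighted norm of the surrogate error. The proof given there, which builds on [3, 11], is the only one we know of. It bounds the surrogate likelihood from below, expands a difference of squared misfits, bounds the ratio of the two posteriors, and applies Hölder's inequality. The mean and marginal approximations are treated separately.

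We show that none of these steps is needed. This note makes two contributions:

1. We give a short, self-contained proof of [6, Theorem 1] that covers both approximations at once.
2. The same proof removes the hypothesis on the second moments of the surrogate, replaces the $L^2$ norms by $L^1$ norms, and gives a constant that does not depend on the surrogate.

Sections 2 and 3 define the reference and approximate posteriors. Section 4 states and proves the theorem, and then relates the argument to earlier ones. Section 5 tests the bound on two examples, and Section 6 concludes.

## 2 Preliminaries

This section fixes the inverse problem and the notation, following [6].

Let $\pi_0$ be a prior density on a parameter space $\mathcal T\subset\mathbb R^{d_\theta}$. The data $y\in\mathbb R^{d_y}$ are observed under Gaussian noise with positive definite covariance $\Gamma$. Write $\|z\|_\Gamma^2=z^T\Gamma^{-1}z$, and let $\lambda$ be the largest eigenvalue of $\Gamma^{-1}$, so that $\|z\|_\Gamma\le\sqrt\lambda\,\|z\|_2$. Set

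$$
\varphi(z)=\exp\left(-\tfrac12\|y-z\|_\Gamma^2\right).
$$

The *fine model* is a measurable map $\mathcal G^F:\mathcal T\to\mathbb R^{d_y}$. Its likelihood and the reference posterior are

$$
l_F(\theta)=\varphi(\mathcal G^F(\theta)),\qquad \pi^{y,F}=\frac{l_F\,\pi_0}{Z_F},\qquad Z_F=\int_{\mathcal T}l_F\,\pi_0\,d\theta .
$$

We write $\mathbb E_F$ for expectation under $\pi^{y,F}$ and $x_+=\max(x,0)$. For scalar- or vector-valued $g$, the weighted norms are

$$
\|g\|_{L^p_F}=\big(\mathbb E_F\|g\|_2^p\big)^{1/p}.
$$

The footnote defining the $L^2$ norm in [6] omits the square root. Example 1 below confirms that this must be a misprint.

## 3 Surrogate Models and Approximate Posteriors

We next recall the two posteriors associated with a random surrogate [6, 7, 11] and put them in a common form.

A *random surrogate* with training parameter $N$ is a jointly measurable random map $\mathcal G^N:\mathcal T\to\mathbb R^{d_y}$. Expectation over its randomness is denoted by $\mathbb E_\mu$. Its mean $m^N=\mathbb E_\mu[\mathcal G^N]$ is assumed to exist whenever it is used.

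The *mean approximation* has likelihood $\varphi(m^N(\theta))$, and the *marginal approximation* has likelihood $\mathbb E_\mu[\varphi(\mathcal G^N(\theta))]$. Both are therefore of the form

$$
l_S(\theta)=\mathbb E_\mu\big[\varphi(H(\theta))\big],\qquad \pi^{y,S}=\frac{l_S\,\pi_0}{Z_S},\qquad Z_S=\int_{\mathcal T}l_S\,\pi_0\,d\theta, \tag{1}
$$

with $H=m^N$ in the first case and $H=\mathcal G^N$ in the second. Since $0<\varphi\le1$, the quantities $l_F$, $l_S$, $Z_F$ and $Z_S$ all lie in $(0,1]$.

## 4 Evaluation of Posterior Approximations

This section describes the quantity to be bounded, proves the bounds, and compares the proof with earlier work.

### 4.1 Delayed Acceptance

Given a current state $\theta$, delayed acceptance first screens a candidate $\tilde\theta$ with the surrogate posterior. A candidate that passes is then accepted with the *fine acceptance probability*

$$
\alpha(\tilde\theta\,|\,\theta)=\min\left(1,\frac{l_F(\tilde\theta)\,l_S(\theta)}{l_F(\theta)\,l_S(\tilde\theta)}\right).
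$$

We write $\alpha_{\mathrm{mean}}$ and $\alpha_{\mathrm{marginal}}$ for the two choices of $l_S$. As in [6], the pair $(\theta,\tilde\theta)$ has a joint distribution $\zeta$ whose marginals are $\pi^{y,F}$ and the corresponding $\pi^{y,S}$. The dependence between the two states is arbitrary.

### 4.2 Bounds on the Probability of Rejection

The outer inequalities in the following theorem, for $0<\delta\le1$, are those of [6, Theorem 1]. That result also assumes that $\mathbb E_\mu\|\mathcal G^N(\theta)\|_2^2\le C_S^2$ for all $\theta$ and $N$.

**Theorem 1.** *Suppose that $\sup_{\theta\in\mathcal T}\|\mathcal G^F(\theta)\|_2\le C_F$, and set*

$$
C=2\sqrt\lambda\,\exp\left(\tfrac\lambda2\,(\|y\|_2+C_F)^2\right).
$$

*Then, for every $N$, every $\delta\ge0$ and every $\zeta$ with marginals $\pi^{y,F}$ and $\pi^{y,S}$,*

$$
\begin{aligned}
\mathbb E_\zeta[1-\alpha_{\mathrm{mean}}]
&\le C\,\|\mathcal G^F-m^N\|_{L^1_F}
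\le C\,\|\mathcal G^F-m^N\|_{L^2_F},\\[2pt]
\mathbb E_\zeta[1-\alpha_{\mathrm{marginal}}]
&\le C\,\Big\|\mathbb E_\mu\|\mathcal G^F-\mathcal G^N\|_2\Big\|_{L^1_F}
\le C\,\Big\|\big(\mathbb E_\mu\|\mathcal G^F-\mathcal G^N\|_2^{1+\delta}\big)^{1/(1+\delta)}\Big\|_{L^2_F}.
\end{aligned}
$$

**Proof.** Let $H$ be as in (1). Put $w=l_S/l_F$, $c=\mathbb E_F[w]=Z_S/Z_F$ and $r=w/c$. Then $\pi^{y,S}=r\,\pi^{y,F}$ and $1-\alpha=\big(1-r(\theta)/r(\tilde\theta)\big)_+$.

For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. This is immediate if $a\ge1$ or $b\ge1$, and otherwise it says that $(1-a)(1-b)\ge0$. Take $a=r(\theta)$ and $b=1/r(\tilde\theta)$, and integrate each term against its own marginal:

$$
\mathbb E_\zeta[1-\alpha]\le\mathbb E_F\big[(1-r)_+\big]+\mathbb E_F\big[r\,(1-1/r)_+\big]=\mathbb E_F|1-r|. \tag{2}
$$

Since $w-r=(c-1)r$ and $\mathbb E_F[r]=1$, we have $\mathbb E_F|w-r|=|c-1|\le\mathbb E_F|1-w|$. The triangle inequality gives

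$$
\mathbb E_F|1-r|\le2\,\mathbb E_F|1-w|. \tag{3}
$$

The derivative of $t\mapsto e^{-t^2/2}$ is at most $1$ in absolute value, so $|\varphi(z)-\varphi(z')|\le\|z-z'\|_\Gamma\le\sqrt\lambda\,\|z-z'\|_2$ for all $z,z'$. Also $1/l_F\le\exp\big(\tfrac\lambda2(\|y\|_2+C_F)^2\big)$. Hence, at every point of $\mathcal T$,

$$
2\,|1-w|=\frac{2}{l_F}\,\Big|\mathbb E_\mu\big[\varphi(\mathcal G^F)-\varphi(H)\big]\Big|\le C\,\mathbb E_\mu\|\mathcal G^F-H\|_2. \tag{4}
$$

Together, (2)–(4) give $\mathbb E_\zeta[1-\alpha]\le C\,\mathbb E_F\mathbb E_\mu\|\mathcal G^F-H\|_2$. With $H=m^N$ and $H=\mathcal G^N$, this is the first inequality in each line of the theorem. The second holds because $L^p$ norms on a probability space increase with $p$. ∎

For surrogates described by a mean and a covariance, such as Gaussian processes and the DeepGaLA surrogate of [6], the marginal bound takes the following form.

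**Proposition 1.** *In the setting of Theorem 1, suppose that $\mathcal G^N(\theta)$ has covariance matrix $\Gamma_N(\theta)$. Then*

$$
\mathbb E_\zeta[1-\alpha_{\mathrm{marginal}}]\le C\left(\|\mathcal G^F-m^N\|_{L^1_F}+\big\|\sqrt{\operatorname{tr}\Gamma_N}\big\|_{L^1_F}\right).
$$

**Proof.** Combine Theorem 1 with the triangle inequality and the bound $\mathbb E_\mu\|\mathcal G^N-m^N\|_2\le(\mathbb E_\mu\|\mathcal G^N-m^N\|_2^2)^{1/2}=\sqrt{\operatorname{tr}\Gamma_N}$. ∎

### 4.3 Comparison with Earlier Arguments

The idea of splitting the rejection probability into one term for each state comes from [3, 6]. The proof above is shorter than that of [6] for two reasons.

First, the splitting in [6] gives the term $|1-l_F/l_S|$ at both states. This requires a lower bound on $l_S$, which is obtained from $C_S$, and a separate bound on $\pi^{y,S}/\pi^{y,F}$ to handle $\tilde\theta$. In (2), the denominator at $\tilde\theta$ is exactly the density of its law relative to $\pi^{y,F}$. It cancels on integration, so neither bound is needed.

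Second, [6] uses the Lipschitz continuity of $e^{-x}$ on $[0,\infty)$ and is left with a difference of squared misfits. Expanding it produces a cross term, treated by Hölder's inequality, and a quadratic remainder. For $\delta<1$ the Hölder step involves a moment of order $(1+\delta)/\delta>2$, which the stated hypotheses do not control for a general non-Gaussian surrogate. In (4), the whole Gaussian function is Lipschitz, so neither term arises.

Each of our three inequalities has precedents. For independent $\theta$ and $\tilde\theta$, bounds of the type (2) are known [4, Lemma 1], and the rejection rate is itself a total variation distance [9]. The scalar inequality that handles an arbitrary $\zeta$ is a variant of $\min(1,ab)\ge\min(1,a)\min(1,b)$, which is familiar in delayed acceptance [1]. Inequality (3) is the usual normalization step in total variation stability estimates such as [10, Theorem 8]. The global Lipschitz continuity of the Gaussian density was used for surrogate posteriors in [8]. What is new here is their combination into a proof of Theorem 1.

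## 5 Examples

We now test the $L^1$ bound in two cases that can be computed exactly. In both, $\mathcal T=[0,1]$, the prior is uniform, $d_y=1$, $y=0$, $\Gamma=1$, and $\zeta$ is the product measure. The surrogate $H$ is deterministic, so the two approximations coincide.

**Example 1 (order of the bound).** Let $\mathcal G^F\equiv1$ and $H=1+t\,\mathbf 1_A$, where $A=[0,s]$, $0<s\le\frac12$ and $0<t\le1$. Then $\pi^{y,F}$ is uniform, and $w$ equals $\rho=e^{-t-t^2/2}$ on $A$ and $1$ elsewhere. Rejection can occur only when $\theta\in A$ and $\tilde\theta\notin A$, so

$$
\mathbb E_\zeta[1-\alpha]=s\cdot\frac{1-s}{1-s+s\rho}\cdot(1-\rho)\ge\frac{st}{4}.
$$

The $L^1_F$ error is $st$, so the $L^1$ bound is attained up to a constant factor. The $L^2_F$ error is $\sqrt s\,t$, which is much larger for small $s$. Letting $t\to0$ also shows that no bound by a constant times the squared $L^2_F$ error can hold.

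**Example 2 (size of the constant).** Let $\mathcal G^F=R\,\mathbf 1_A$ with $A=[0,\frac12]$ and $R>0$, and let $H\equiv0$. With $\kappa=e^{-R^2/2}$, we have $\pi^{y,F}(A)=\kappa/(1+\kappa)$, while $\pi^{y,S}$ is uniform. Rejection can occur only when $\theta\notin A$ and $\tilde\theta\in A$, so

$$
\mathbb E_\zeta[1-\alpha]=\frac{1-\kappa}{2(1+\kappa)},\qquad \|\mathcal G^F-H\|_{L^1_F}=\frac{R\kappa}{1+\kappa}.
$$

Any constant in the $L^1$ bound must therefore be at least $(e^{R^2/2}-1)/(2R)$. Theorem 1 gives $C=2e^{R^2/2}$, which has the same exponential rate.

## 6 Discussion and Conclusion

We have proved both bounds of [6, Theorem 1] by one chain of inequalities, leading from the rejection probability to the posterior ratio, then to the likelihood ratio, and finally to the surrogate error. No uniform bound on the surrogate is used, so none has to be verified when the result is applied to a trained neural network or a Gaussian process.

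As in [6], the marginals of $\zeta$ are a hypothesis of the theorem, and they idealize the joint law of the state and the screened candidate in a running chain. The constant can also be large. Example 2 shows that this is unavoidable, because a surrogate can place mass in a region that the posterior-weighted norm barely sees.
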